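\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cm}{c_{\max}}

\begin{document}
\title{Pulsed routing and the limits of content-restriction in dynamic social information sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platform that pools the information sensed by travelling users can steer them to costly paths without money, by restricting the content shown to those who take cheap paths. Li, Courcoubetis and Duan proved that this tool has a price of anarchy ($PoA$) of $1/2$ on two paths. For their dynamic model, in which a fraction $\gamma$ of the information survives each time slot, they designed a stationary restriction. We determine how far content-restriction can be improved in that dynamic model. Users are myopic, and mechanisms are anonymous but may depend on time, history and flow. Every path used by the social optimum is assumed to cost less than $\kappa$ times both the optimal welfare and each user's value for the optimal content. If the platform starts with the optimal stock of information, the best $PoA$ over all networks is exactly the maximum of $(1+\gamma+\dots+\gamma^{T-1}-\kappa)/T$ over the integers $T\ge1$ with $\gamma^T\ge\kappa$, and zero if there is none. For fixed $\kappa<1$ this is $1-(1+o(1))\sqrt{2\kappa(1-\gamma)}$ as $\gamma\to1$, whereas stationary routing cannot guarantee more than $1-\kappa$. We also find the exact $PoA$ of the original two-path network, where no initial stock is needed if $\kappa\le1/2$. At $\kappa=1/2$ it rises from $1/2$ for stationary routing to about $0.81$ for $\gamma=0.9$ and $0.93$ for $\gamma=0.99$. Our mechanisms send users over costly paths in pulses, and they come arbitrarily close to these values at every equilibrium.
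\end{abstract}

\section{Introduction}
Navigation and review applications learn about a city from the trips of their users. What they learn is more useful when the trips are diverse, but each user prefers the cheapest path and leaves exploration to others. Li, Courcoubetis and Duan \cite{LCD} modelled this conflict as a non-atomic routing game and proposed two remedies, side payments and content-restriction. The second shows only part of the pooled content to users of cheap paths, so it needs no billing system. Its guarantee is weak, however: the $PoA$ is $1/2$ on two paths and $1/3$ on three. In \cite[Section VIII-B]{LCD} the game is repeated while information decays, and a stationary restriction is derived by optimizing each slot separately.

The weakness has a simple cause. Identical users earn equal payoffs at an equilibrium. If even a few of them take a path of cost $c$, then everybody loses $c$, by travelling or by being denied content. Over time this loss acts as a setup cost, incurred once per slot in which the path is used, and it can be reduced by using the path less often.

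For example, take two equally informative paths with total content value $1$, let $c=1/2$, and let the crowd be so large that a tiny fraction of it senses a whole path. The optimal welfare is close to $1$, and stationary restriction yields $1/2$ at best. Now let $\gamma=0.9$, deny all content to the cheap path in every fifth slot, and restrict nothing in the other slots. In the steady state everybody takes the costly path in every fifth slot, and the welfare is about $0.80$. We ask how much such timing can guarantee for general crowds, costs and networks.

The closest later work is by S.~Li and Duan \cite{LD}. They study a one-shot game on parallel paths with path-dependent preferences and travel costs that are negligible relative to the content. They obtain a $PoA$ of $1/4$ with restrictions that adapt to the flow, and $1/2$ with payments. H.~Li and Duan \cite{LDage} keep path information fresh through time-varying monetary rewards. In another line of research the platform conceals or reveals uncertain travel costs over time \cite{Meigs,LDsid}. Here travel costs are public, no money changes hands, and the content itself is the reward. Our results concern the dynamic model and do not replace the one-shot results of \cite{LCD,LD}.

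Several ingredients come from earlier work. The equal-payoff observation and the use of quickly saturating paths as hard instances are from \cite{LCD}. Content-restriction resembles a tax that is never refunded \cite{CDR}, and flow-dependent penalties appear in \cite{LD,CMP}. The square-root tradeoff between setup cost and decay goes back to lot sizing \cite{Harris}, and recovering rewards are scheduled without incentive constraints in \cite{KI}. Sorting items into unit slots and charging each slot to its predecessor is an argument of Shmoys and Tardos \cite{ST}. What is new is the exact $PoA$, together with a linear lower bound on the information stock that lets us control content and incentives at once.

Our findings hold for myopic users, anonymous mechanisms and instances whose cost ratio is below $\kappa$ (Definition~\ref{def:kappa}). They are expressed through a function $R_\omega(\gamma,\kappa)$, given in \eqref{eq:R}, where $\omega$ is the share of the content that lies on the free path in the worst instance.
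\begin{itemize}
\item On $K$ equally informative paths no mechanism guarantees more than $R_{1/K}$, and stationary routing guarantees at most $\max\{1/K,1-\kappa\}$.
\item On any network that starts with the optimal stock, rotating the crowd through the paths in order of cost guarantees $R_0$, up to an arbitrarily small error. This is the exact $PoA$ over all networks. It holds with overlapping paths and private, path-dependent valuations. For fixed $\kappa<1$ it tends to $1$ as $\gamma\to1$, regardless of the number of paths.
\item On the two-path network of \cite{LCD}, the exact $PoA$ is $R_{1/2}$ when the platform starts with the optimal stock. From an empty stock it is still $R_{1/2}$ if $\kappa\le1/2$, and it is $1/2$ otherwise.
\end{itemize}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:limit} proves the impossibility results. Sections~\ref{sec:rot} and~\ref{sec:two} give the matching mechanisms for general networks and for two paths. Section~\ref{sec:num} evaluates the bounds and Section~\ref{sec:con} concludes.

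\section{System Model and Problem Formulation}\label{sec:model}
In each slot $t=1,2,\dots$, a unit mass of non-atomic users chooses among $K$ paths. Path $k$ costs $c_k\ge0$, and a designated \emph{free path} $L$ costs zero. A flow $x$ is a probability vector over the paths.

There are finitely many information pieces $j$. Path $k$ senses piece $j$ at rate $\lambda_{jk}\ge0$, so overlapping paths may sense the same piece. Write $h_j(x)=\sum_k\lambda_{jk}x_k$. The \emph{stock} $q_j(t)\in[0,1]$ is the probability that the platform holds a valid copy of piece $j$. For a survival rate $\gamma\in(0,1)$, it evolves as
\begin{equation}\label{eq:dyn}
q_j(t)=1-\bigl(1-\gamma q_j(t-1)\bigr)e^{-h_j(x(t))}.
\end{equation}
In particular, $q(t)\ge\gamma q(t-1)$ whatever the flow.

Users have finitely many private types $i\ge1$, with population shares $\eta_i>0$. Type $i$ values the stock at $U_i(q)=\sum_j\theta_{ij}q_j$, where $\theta_{ij}\ge0$. The average value is $U_0=\sum_i\eta_iU_i$, with coefficients $\theta_{0j}$.

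We speak of \emph{$K$ equal paths} when the paths carry disjoint sets of pieces of the same size, all sensed at one rate $\lambda>0$, and $\theta_{ij}=\theta_i$ for all $j$. The costs may differ. Two equal paths with identical users form the model of \cite[Section VIII-B]{LCD}. There, $n$ users each sense $\phi$ of the $N/2$ pieces on their path, and $e^{-\lambda}=(1-2\phi/N)^n$.

\subsection{Social Optimum}
We measure welfare by the lower limit of its time average. Under a constant flow $x$, the stock $q_j(t)$ converges to $f(h_j(x))$, where
\begin{equation}\label{eq:f}
f(h)=\frac{1-e^{-h}}{1-\gamma e^{-h}}=1-(1-\gamma)\sum_{m\ge0}\gamma^me^{-(m+1)h}.
\end{equation}
The series shows that $f$ is increasing and strictly concave. Define
\[
SW^*=\max_x\Bigl\{\sum_j\theta_{0j}f(h_j(x))-\sum_kc_kx_k\Bigr\}.
\]
Fix a maximizer $x^*$, and put $q_j^*=f(h_j(x^*))$ and $C^*=\sum_kc_kx_k^*$. Thus $SW^*=U_0(q^*)-C^*$.

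\begin{proposition}
No sequence of flows has long-run welfare above $SW^*$.
\end{proposition}
\begin{IEEEproof}
Fix $M$. Unrolling \eqref{eq:dyn} gives, for $t>M$,
\[
1-q_j(t)\ge(1-\gamma)\sum_{m=0}^M\gamma^m\exp\Bigl(-\sum_{s=t-m}^th_j(x(s))\Bigr).
\]
Let $\bar x$ be the mean flow over the first $\tau$ slots. The mean of the inner sum over $M<t\le\tau$ is $(m+1)h_j(\bar x)+O(1/\tau)$. By Jensen's inequality and \eqref{eq:f}, the mean of $q_j(t)$ is at most $f(h_j(\bar x))+\gamma^{M+1}+O(1/\tau)$. The mean travel cost is $\sum_kc_k\bar x_k$. Let $\tau\to\infty$ and then $M\to\infty$.
\end{IEEEproof}

Our benchmark is therefore at least as demanding as the slot-by-slot optimum used in \cite{LCD}.

\subsection{Mechanisms and Price of Anarchy}
\begin{definition}
Before each slot, a \emph{mechanism} posts a function $a_k(x)\in[0,1]$ of the current flow for every path $k$. These functions may depend on the slot and on the history. A type-$i$ user on path $k$ earns
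\[
a_k(x(t))\,U_i(q(t))-c_k .
\]
At an \emph{equilibrium} of the slot, each type uses only paths that maximize this payoff. An equilibrium must exist after every history. A \emph{trajectory} is a sequence of such equilibria. It is \emph{stationary} if, from some slot on, it always uses the same set of paths.
\end{definition}

Continuous functions $a_k$ always admit an equilibrium \cite{Sch}. The welfare of a slot is the average payoff. As in \cite{LCD}, users are myopic and benefit only from the content shown in the current slot, and the mechanism is anonymous, in that all users face the same offer. There are no payments or reports, and the free path gives a nonnegative payoff. Hence budget balance, incentive compatibility and individual rationality are automatic.

Content cannot induce a trip that costs more than the content is worth, so we classify instances by their relative costs.

\begin{definition}\label{def:kappa}
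Let $\cm$ be the largest cost of a path used by $x^*$. An instance has \emph{cost ratio below $\kappa$} if
\[
\cm<\kappa\,\min\bigl\{SW^*,\ \min_iU_i(q^*)\bigr\}.
\]
The start is \emph{warm} if $q(0)\ge q^*$ and \emph{cold} if $q(0)=0$. For given $\gamma$, $\kappa>0$, type of start and class of networks,
\[
PoA=\inf_{\text{instances}}\ \sup_{\text{mechanisms}}\ \inf_{\text{trajectories}}\ \frac{\text{long-run welfare}}{SW^*},
\]
where the instances range over those in the class with cost ratio below $\kappa$.
\end{definition}

For identical users the condition reads $\cm<\kappa SW^*$. A warm start can be obtained by surveying the network once before launch.

For an integer $T\ge1$, let
\[
D_T=1+\gamma+\dots+\gamma^{T-1},\qquad A_T=D_T/T .
\]
Thus $A_T$ is the average freshness of information that is renewed every $T$ slots. For $\omega\in[0,1)$, call $T$ \emph{admissible} if $\omega+(1-\omega)\gamma^T\ge\kappa$, and define
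\begin{equation}\label{eq:R}
R_\omega(\gamma,\kappa)=\max\Bigl\{\omega,\ \sup_{T\text{ admissible}}\Bigl(\omega+(1-\omega)A_T-\frac{\kappa}{T}\Bigr)\Bigr\}.
\end{equation}
If no $T$ is admissible, which is the case for $\kappa\ge1$, then $R_\omega=\omega$.

\section{Limits of Content-restriction}\label{sec:limit}
A long wait between visits to a costly path saves setup costs but has two drawbacks. The content becomes stale, and it may become too poor to reward the next visit. The first effect produces the term $A_T$ in \eqref{eq:R}, and the second produces admissibility.

\begin{theorem}\label{thm:upper}
Consider $K\ge2$ equal paths with $\omega=1/K$, or two parallel paths whose free path carries no information, with $\omega=0$. For all $\gamma$, $\kappa$ and $\epsilon>0$, there is an instance on this network, with identical users and cost ratio below $\kappa$, on which every mechanism satisfies the following.
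\begin{enumerate}
\item[(a)] From any initial stock, some trajectory has welfare at most $(R_\omega+\epsilon)SW^*$.
\item[(b)] Every stationary trajectory has welfare at most $(\max\{\omega,1-\kappa\}+\epsilon)SW^*$.
\item[(c)] If $\kappa>\omega$ and the start is cold, some trajectory has welfare at most $(\omega+\epsilon)SW^*$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let the full stock be worth $1$, so that the pieces on $L$ are worth $\omega$. Give all other paths the same cost $c\in(0,\kappa)$, close to $\kappa$. If $\kappa>\omega$, there is a least inadmissible period $T_1$, and we also require $c>\omega+(1-\omega)\gamma^{T_1}$. If $\kappa\le\omega$, all periods are admissible. In either case,
\begin{equation}\label{eq:adm}
\omega+(1-\omega)\gamma^T>c\quad\Longrightarrow\quad T\text{ is admissible}.
\end{equation}
Let all pieces be sensed at rate $\lambda$. Sending flow $\lambda^{-1/2}$ over each costly path shows that $SW^*\to1$ as $\lambda\to\infty$. So the cost ratio is below $\kappa$ for large $\lambda$.

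Call a slot \emph{active} if a costly path has positive flow. All users earn the same payoff at an equilibrium, so an active slot has welfare at most $1-c$. If $m\ge1$ consecutive slots are inactive, the stock in the last of them is worth at most $\omega+(1-\omega)\gamma^m$. Consequently a trajectory with finitely many active slots has welfare at most $\omega$. Also, a block formed by an active slot and $T-1$ following inactive slots has average welfare at most
\begin{equation}\label{eq:block}
\omega+(1-\omega)A_T-c/T .
\end{equation}

For (a), select the flow that sends everybody over $L$ whenever it is an equilibrium. Suppose that $t$ and $t+T$ are consecutive active slots. In slot $t+T$ that flow was not an equilibrium, so under it some costly path offered a positive payoff. The stock under that flow is worth at most $\omega+(1-\omega)\gamma^T$, which must therefore exceed $c$. By \eqref{eq:adm}, $T$ is admissible. Averaging \eqref{eq:block} over complete blocks bounds the welfare by $R_\omega+\kappa-c$.

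For (b), either all late slots are active or none is, so the welfare is at most $\max\{\omega,1-c\}$. For (c), the stock is worth at most $\omega<c$ as long as everybody takes $L$. Doing so forever is thus a trajectory, with welfare at most $\omega$.

Taking $c$ close enough to $\kappa$, and then $\lambda$ large enough, gives all three claims.
\end{IEEEproof}

Bound \eqref{eq:block} holds for every trajectory. Hence, whenever dropping admissibility does not change \eqref{eq:R}, part (a) holds even if the platform may choose the equilibrium.

\section{Rotation as Incentive in General Networks}\label{sec:rot}
In the hard instances a tiny flow senses a whole path, so a pulse is easy to arrange. In general a pulse needs more users than a stationary visit does, and the paths compete for them. We first develop two tools and then give a schedule that loses no more than the hard instances force.

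\subsection{Steering the Flow in One Slot}
Given a target flow $\xi$ and $\epsilon\in(0,1)$, put $\delta=(\epsilon/K)\min\{\xi_k:\xi_k>0\}$. The \emph{steering rule} posts $a_k=0$ if $\xi_k=0$, and otherwise
\[
a_k(x)=\min\bigl\{1,\ \max\{0,\ 1-(x_k-\xi_k)/\delta\}\bigr\}.
\]
These functions are continuous.

\begin{lemma}\label{lem:steer}
Let $x$ be an equilibrium of slot $t$ under the steering rule.
\begin{enumerate}
\item[(a)] Some path $k$ has $\xi_k>0$ and $x_k\le\xi_k$. For every such path, each type $i$ earns at least $U_i(q(t))-c_k$.
\item[(b)] If every type earns a positive payoff, then $x\ge(1-\epsilon)\xi$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The support of $\xi$ carries mass $1$ under $\xi$ and at most $1$ under $x$. So a path as in (a) exists, and it offers $a_k=1$ to everybody. In (b), no path with $a_k=0$ is used, so $x_k\le\xi_k+\delta$ for all $k$. Both flows have total mass $1$, so $x_k\ge\xi_k-K\delta\ge(1-\epsilon)\xi_k$ whenever $\xi_k>0$.
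\end{IEEEproof}

\subsection{A Linear Lower Bound on the Stock}
Let $\mathcal P^*$ be the set of paths used by $x^*$. In this subsection we ignore pieces with $h_j(x^*)=0$, for which $q_j^*=0$. For $k\in\mathcal P^*$, let $\beta_{jk}=\lambda_{jk}x_k^*/h_j(x^*)$ be the share of path $k$ in sensing piece $j$. These shares sum to one over $k$. We say that a stock $q$ \emph{covers} the levels $y\in[0,1]^{\mathcal P^*}$ if
\[
q_j\ge q_j^*\sum_k\beta_{jk}y_k\quad\text{for all }j .
\]
Put $V_k=\sum_j\theta_{0j}q_j^*\beta_{jk}$, so that $\sum_kV_k=U_0(q^*)$. If $q$ covers $y$, then
\begin{equation}\label{eq:cover}
U_0(q)\ge\sum_kV_ky_k,\qquad U_i(q)\ge U_i(q^*)\min_ky_k .
\end{equation}
The next lemma replaces \eqref{eq:dyn} by one linear recursion per path, valid as long as no level exceeds $1$.

\begin{lemma}\label{lem:lin}
Let $y,y'\in[0,1]^{\mathcal P^*}$. Suppose that $q(t-1)$ covers $y$ and that
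\[
(1-\gamma)\,x_k(t)\ge x_k^*\,(y_k'-\gamma y_k)\quad\text{for all }k\in\mathcal P^*.
\]
Then $q(t)$ covers $y'$.
\end{lemma}
\begin{IEEEproof}
Fix $j$. Write $h=h_j(x^*)$, $p=q_j^*$, $Y=\sum_k\beta_{jk}y_k$ and $Y'=\sum_k\beta_{jk}y'_k$. Let $d=h_j(x(t))/h$. Since $d\ge\sum_k\beta_{jk}x_k(t)/x_k^*$, the hypothesis gives $\gamma Y+(1-\gamma)d\ge Y'$. By \eqref{eq:dyn},
\[
q_j(t)\ge\psi(d):=1-(1-\gamma pY)e^{-hd}.
\]
The function $\psi$ is increasing and concave, with $\psi(0)=\gamma pY$.

Let $\bar d=(1-\gamma Y)/(1-\gamma)\ge1$. The identity $p=f(h)$ can be written as $e^h=1+(1-\gamma)p/(1-p)$. Bernoulli's inequality therefore yields
\[
e^{h\bar d}\ge1+\frac{(1-\gamma Y)p}{1-p}=\frac{1-\gamma pY}{1-p},
\]
which says that $\psi(\bar d)\ge p$. By concavity on $[0,\bar d]$ and monotonicity beyond $\bar d$,
\[
\psi(d)\ge p\min\{1,\ \gamma Y+(1-\gamma)d\}\ge pY'.
\]
\end{IEEEproof}

\subsection{The Rotation Mechanism}
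Lemma~\ref{lem:lin} shows that a total flow of $D_Tx_k^*$ per period, rather than $Tx_k^*$, is enough to keep the average level of path $k$ at $A_T$. The content and the travel cost then shrink by the same factor $A_T$. It remains to keep the setup costs low, which we do by grouping paths of similar cost.

\emph{Rotation Mechanism:} Fix $T$ and $\epsilon$. Order the paths of $\mathcal P^*$ by nonincreasing cost, and give them consecutive intervals of lengths $D_Tx_k^*$, which fill $[0,D_T)\subseteq[0,T)$. For $t=1,\dots,T$, let $d_k(t)$ be the length of the part of path $k$'s interval that lies in $[t-1,t)$. Extend $d_k$ to all integers with period $T$. In slot $t$, apply the steering rule to the target that assigns $d_k(t)$ to each $k\in\mathcal P^*$ and adds any remaining mass to $L$.

\begin{theorem}\label{thm:rot}
Take any instance with cost ratio below $\kappa$ and a warm start, and any $T$ with $\gamma^T\ge\kappa$. For all sufficiently small $\epsilon>0$, every trajectory of the rotation mechanism has welfare at least
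\begin{equation}\label{eq:rot}
A_T\,SW^*-\frac{\cm}{T}-\epsilon\,U_0(q^*).
\end{equation}
Consequently, with a warm start, the class of all networks has $PoA=R_0(\gamma,\kappa)$. For $K$ equal paths, $R_0\le PoA\le R_{1/K}$, and $R_{1/K}\to R_0$ as $K\to\infty$.
\end{theorem}
\begin{IEEEproof}
Define the planned levels
\[
y_k(t)=\frac1{D_Tx_k^*}\sum_{m=0}^{T-1}\gamma^md_k(t-m).
\]
The values $d_k(t)$ sum to $D_Tx_k^*$ over a period. So $y_k(t)$ is a convex combination of $1,\gamma,\dots,\gamma^{T-1}$, and its average over a period is $A_T$. Periodicity also gives
\begin{equation}\label{eq:yrec}
x_k^*\bigl(y_k(t)-\gamma y_k(t-1)\bigr)=\frac{1-\gamma^T}{D_T}\,d_k(t)=(1-\gamma)d_k(t).
\end{equation}

Take $\epsilon$ so small that $(1-\epsilon)\kappa U_i(q^*)>\cm$ for all $i$. We claim that $q(t)$ covers $(1-\epsilon)y(t)$ along every trajectory. This holds at $t=0$ by the warm start. Suppose it holds at $t-1$. Whatever the flow in slot $t$, the inequality $q(t)\ge\gamma q(t-1)$ and \eqref{eq:cover} give
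\[
U_i(q(t))\ge(1-\epsilon)\gamma^TU_i(q^*)>\cm .
\]
By Lemma~\ref{lem:steer}(a), all payoffs are positive. By Lemma~\ref{lem:steer}(b), $x_k(t)\ge(1-\epsilon)d_k(t)$. Now \eqref{eq:yrec} and Lemma~\ref{lem:lin} prove the claim at $t$.

Let $\hat c_t$ be the largest cost of a path with positive target in slot $t$. By Lemma~\ref{lem:steer}(a) and \eqref{eq:cover}, the welfare of slot $t$ is at least
\[
(1-\epsilon)\sum_kV_ky_k(t)-\hat c_t .
\]
The first term averages to $(1-\epsilon)A_TU_0(q^*)$. For the second, let $c(s)$ be the cost of the path whose interval contains $s$, with $c(s)=0$ for $s\ge D_T$. This function is nonincreasing. Hence $\hat c_1\le\cm$, and $\hat c_{t+1}\le\int_{t-1}^tc(s)\,ds$ for $1\le t<T$. Summing,
\[
\sum_{t=1}^T\hat c_t\le\cm+D_TC^* .
\]
Dividing by $T$ and using $SW^*=U_0(q^*)-C^*$ proves \eqref{eq:rot}.

Since $\cm<\kappa SW^*$ and welfare is never negative, $PoA\ge R_0$ on every class of networks. Theorem~\ref{thm:upper}(a) supplies the upper bounds. Finally, for small $\omega$ the admissible periods are exactly the finitely many $T$ with $\gamma^T\ge\kappa$, so $R_\omega\to R_0$ as $\omega\to0$.
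\end{IEEEproof}

The schedule is computed from one concave maximization and one sort, using only the average valuations. Heterogeneity enters only through the cost ratio and the choice of $\epsilon$. The worst case is already approached by two parallel paths of unequal content, so neither more paths nor overlaps make it worse.

\section{Pulses as Incentive in the Two-path Network}\label{sec:two}
We return to the two equal paths $H$ and $L$ of \cite{LCD}, with $c=c_H$. Rotation need not exploit the content on $L$, so reaching $R_{1/2}$ takes a finer schedule. The difficulty is that a pulse on $H$ removes users from $L$, and one slot may be too short for the pulse that $H$ needs.

Let $F(x)=\theta_0(N/2)f(\lambda x)$ be the average value of one path under constant flow $x$, and write
\[
X=x_H^*,\qquad V_H=F(X),\qquad V_L=F(1-X),\qquad S=SW^*=V_L+V_H-cX .
\]
Symmetry and strict concavity give $X\le1/2$. Posting $a_H=0$ and $a_L=1$ keeps everybody on $L$ and yields welfare $F(1)\ge S/2$. This is optimal if $X=0$, so assume $X>0$. Put $u=V_LX/(1-X)$. Since $F$ is increasing and concave with $F(0)=0$,
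\begin{equation}\label{eq:facts}
u\le V_H\le V_L,\qquad V_L\ge S/2,\qquad \frac uX=V_L+u\le S+\frac c2 .
\end{equation}

\subsection{The Planned Schedule}
Fix $T$, and abbreviate $D=D_T$, $A=A_T$ and $\ell=\gamma^{T-1}$. We track planned levels $y_t$ for $H$ and $z_t$ for $L$, starting from $y_0=z_0=1$.

\emph{Pulse Mechanism:} In slot $t$, apply the steering rule with target $\xi_t$ on $H$ and $1-\xi_t$ on $L$, where
\[
\xi_t=\begin{cases}
0,&\text{if }\gamma y_{t-1}\ge\ell,\\[2pt]
\min\bigl\{1,\ X(1-\gamma y_{t-1})/(1-\gamma)\bigr\},&\text{otherwise}.
\end{cases}
\]
Then update the planned levels by
\begin{equation}\label{eq:yz}
y_t=\gamma y_{t-1}+(1-\gamma)\frac{\xi_t}{X},\qquad
z_t=\min\Bigl\{1,\ \gamma z_{t-1}+(1-\gamma)\frac{1-\xi_t}{1-X}\Bigr\}.
\end{equation}

A slot with $\xi_t>0$ is a \emph{pulse}. It occurs when $H$ is about to fall below level $\ell$, and it either restores $y_t=1$ or uses the whole crowd. We measure the total shortfall by
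\[
E_t=X(1-y_t)+(1-X)(1-z_t).
\]

\begin{lemma}\label{lem:levels}
For all $t$ we have $\ell\le y_t\le1$, $E_t\le X(1-\ell)$ and $V_Lz_t\ge V_L-\gamma u(y_t-\ell)$.
\end{lemma}
\begin{IEEEproof}
We use induction on $t$, the case $t=0$ being clear. A pulse has $\xi_t\ge X$, so it gives $y_{t-1}\le y_t\le1$. Without a pulse, $y_t=\gamma y_{t-1}\ge\ell$. This proves the first claim, from which the other two follow if $z_t=1$.

If $z_t<1$, then \eqref{eq:yz} gives $E_t=\gamma E_{t-1}\le\gamma X(1-\ell)$. Hence
\[
(1-X)(1-z_t)\le\gamma X(1-\ell)-X(1-y_t)\le\gamma X(y_t-\ell).
\]
Multiplying by $V_L/(1-X)$ gives the third claim.
\end{IEEEproof}

Define
\[
\rho_T=A_T-\frac{2c}{TS},\qquad g(T)=\frac{1+\rho_T}{2}\,S=\frac{1+A_T}{2}\,S-\frac cT .
\]

\begin{lemma}\label{lem:plan}
If $\rho_T\le\ell$, then the long-run average of $V_Lz_t+V_Hy_t-c\,\mathbf 1[\xi_t>0]$ is at least $g(T)$.
\end{lemma}
\begin{IEEEproof}
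Write $\rho=\rho_T$. Summing the first recursion in \eqref{eq:yz} shows that $\sum_t\xi_t$ and $X\sum_ty_t$ differ by a bounded amount. By Lemma~\ref{lem:levels}, it therefore suffices to bound the average of
\begin{equation}\label{eq:acct}
w(y_t)-c(1-\xi_t)\mathbf 1[\xi_t>0],\qquad\text{where}\quad w(y)=V_L+(V_H-cX)y-\gamma u(y-\ell).
\end{equation}
A \emph{cycle} consists of a pulse and the slots before the next pulse. Cycles have length at most $T$ and contain all but finitely many slots. We show that \eqref{eq:acct} averages at least $g(T)$ over each cycle.

Note first that restoring $y_t=1$ takes flow at most $DX$, because $\gamma y_{t-1}\ge\gamma^T$. If $T\le2$, then $DX\le1$, so every pulse restores $y_t=1$ and has size exactly $DX$.

\emph{Case 1: the pulse restores $y_t=1$.} The cycle has levels $1,\gamma,\dots,\ell$. Let $\xi$ be the size of its pulse and put $\sigma=D-T\ell\ge0$. We have
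\[
w(y)=\frac{1+y}{2}S+\frac{1-y}{2}(V_L-V_H+cX)-\gamma u(y-\ell).
\]
Since $V_L\ge V_H$, the sum of \eqref{eq:acct} over the cycle, minus $Tg(T)$, is at least
\[
\Delta=\frac{T-D}{2}\,cX+c\xi-\gamma u\sigma .
\]
If $T=1$, then $\sigma=0$ and $\Delta\ge0$. Let $T\ge2$. The hypothesis $\rho\le\ell$ gives $\sigma\le D-T\rho=2c/S$. With \eqref{eq:facts}, this gives $u\sigma\le cX(4+\sigma)/2$. Using $\gamma\sigma\le\sigma$, we obtain
\[
\Delta\ge\frac{cX}{2}\Bigl(T+T\ell-2D+\frac{2\xi}{X}-4\gamma\Bigr).
\]
For $T=2$ we have $\xi/X=D$, and the bracket equals $2-2\gamma\ge0$. For $T\ge3$, the pulse condition $\gamma y_{t-1}<\ell$ gives $\xi/X\ge(1-\ell)/(1-\gamma)=D-\ell$. The bracket is then at least $T+(T-2)\ell-4\gamma$. This equals $(1-\gamma)(3-\gamma)$ for $T=3$ and is positive for $T\ge4$. So $\Delta\ge0$.

\emph{Case 2: the pulse reaches a level $p<1$.} Now $\xi_t=1$ and $T\ge3$. The cycle average of \eqref{eq:acct} is $w(\bar y)$, where $\bar y\ge\ell$ is the mean level. Put $\mu=(1+\ell)/2$. Rearranging $w$ gives
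\begin{equation}\label{eq:w2}
w(\bar y)=\mu S+\frac{1-\ell}{2}(V_L-V_H)+(V_H-\gamma u)(\bar y-\ell)-cX(\bar y-\mu).
\end{equation}
If $\bar y\le\mu$, then \eqref{eq:facts} gives $w(\bar y)\ge\mu S\ge g(T)$.

Suppose that $\bar y>\mu$. Then $\bar y-\ell>(1-\ell)/2$. Also $V_L-\gamma u\ge(1-\gamma)S/2$ by \eqref{eq:facts}. So \eqref{eq:w2} yields
\begin{equation}\label{eq:w3}
w(\bar y)\ge\mu S+\frac{(1-\gamma)(1-\ell)}{4}S-cX(\bar y-\mu).
\end{equation}
The levels of the cycle form a geometric sequence that starts at $p$ and ends below $\gamma^{T-2}$. By convexity, $\bar y\le(p+\gamma^{T-2})/2$. Since $p<1$,
\[
\bar y-\mu\le(1-\gamma)\gamma^{T-2}/2 .
\]
Moreover, $p<\ell+(1-\gamma)/X$. Together with $\bar y>\mu$, this forces $(1-\gamma)/X>1-\gamma^{T-2}$, that is, $XD_{T-2}<1$. It follows that $TX\gamma^{T-2}\le XD_{T-2}+2X\le2$. Convexity also gives $A\le\mu$, so $A-\rho\le(1-\ell)/2+(\ell-\rho)$. Combining these bounds,
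\[
cX(\bar y-\mu)\le\frac{(1-\gamma)c}{T}=\frac{(1-\gamma)(A-\rho)}{2}S
\le\frac{(1-\gamma)(1-\ell)}{4}S+\frac{\ell-\rho}{2}S .
\]
Substituting into \eqref{eq:w3} gives $w(\bar y)\ge\mu S-(\ell-\rho)S/2=g(T)$.
\end{IEEEproof}

\subsection{Equilibria and Price of Anarchy}
\begin{theorem}\label{thm:two}
Consider two equal paths with cost ratio below $\kappa$. With a warm start, $PoA=R_{1/2}(\gamma,\kappa)$. With a cold start, $PoA=R_{1/2}(\gamma,\kappa)$ if $\kappa\le1/2$, and $PoA=1/2$ if $\kappa>1/2$. These values are the same for identical users and for users with private valuations $\theta_i$.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:upper}(a) and (c) give the upper bounds with identical users. Keeping everybody on $L$ guarantees $S/2$ from any start, and $S$ if $X=0$. So let $X>0$ and let $T'$ be admissible for $\omega=1/2$. Since $c<\kappa S$, it suffices to approach welfare $g(T')$.

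Choose $T\le T'$ to maximize $g$ on $\{1,\dots,T'\}$. Then $T$ is admissible too. We have $\rho_T\le\ell=\gamma^{T-1}$. This is clear for $T=1$, and otherwise it follows from $T\rho_T=(T-1)\rho_{T-1}+\ell$ and $\rho_{T-1}\le\rho_T$. So Lemma~\ref{lem:plan} applies. Take $\epsilon$ so small that $(1-\epsilon)\kappa U_i(q^*)>c$ for all $i$.

\emph{Warm start.} We show by induction that under the pulse mechanism $q(t)$ covers $(1-\epsilon)(y_t,z_t)$. This holds at $t=0$. Assume it at $t-1$, and let $x$ be an equilibrium of slot $t$. We first check that all payoffs are positive.

If $\xi_t=0$ or $x_H>\xi_t$, then $a_L(x)=1$, and $L$ offers the positive payoff $U_i(q(t))$. Otherwise $a_H(x)=1$ and $x_H\le\xi_t$. Let $(y',z')$ be given by \eqref{eq:yz} with $x_H$ in place of $\xi_t$. Then $\gamma^T\le y'\le1$, and $q(t)$ covers $(1-\epsilon)(y',z')$ by Lemma~\ref{lem:lin}. We claim that
\[
V_Lz'+V_Hy'\ge V_L+\gamma^TV_H .
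\]
This is immediate if $z'=1$. If $z'<1$, the shortfall of $(y',z')$ equals $\gamma E_{t-1}\le X(1-\ell)$. Since $V_L/(1-X)\le V_H/X$, we get $V_L(1-z')+V_H(1-y')\le V_H(1-\ell)$, which proves the claim.

By $V_L\ge V_H$ and admissibility, $V_L+\gamma^TV_H\ge\kappa(V_L+V_H)$. As $U_i=(\theta_i/\theta_0)U_0$, it follows that
\[
U_i(q(t))\ge(1-\epsilon)\kappa U_i(q^*)>c .
\]
So all payoffs are positive in this case as well.

By Lemma~\ref{lem:steer}(b), $x$ is at least $1-\epsilon$ times the target, and Lemma~\ref{lem:lin} completes the induction. By Lemma~\ref{lem:steer}(a), the welfare of slot $t$ is at least $(1-\epsilon)(V_Lz_t+V_Hy_t)-c\,\mathbf 1[\xi_t>0]$. By Lemma~\ref{lem:plan}, every trajectory thus has welfare at least $g(T)-\epsilon(V_L+V_H)$. Let $\epsilon\to0$.

\emph{Cold start with $\kappa\le1/2$.} The induction only needs an initial stock that covers $(1-\epsilon)(1,1)$, and we build one in finitely many slots. Let $\epsilon'=\epsilon/2$. First keep everybody on $L$ until the stock covers $(1-\epsilon')(0,1)$. Then steer to the constant target $x^*$ with accuracy $\epsilon'$.

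In each slot of this second phase, if $x_H>X$, then $L$ offers a positive payoff. If $x_H\le X$, then Lemma~\ref{lem:lin} keeps the level of $L$ at $1-\epsilon'$. Hence $U_i(q(t))\ge(1-\epsilon')U_i(q^*)/2>c$, and $H$ offers a positive payoff. Lemmas~\ref{lem:steer} and~\ref{lem:lin} show inductively that after $m$ such slots the stock covers $(1-\epsilon')(1-\gamma^m,1)$. For large $m$ it covers $(1-\epsilon)(1,1)$, and we switch to the pulse mechanism. The finite preparation does not affect the long-run welfare.
\end{IEEEproof}

For $\kappa\le1/2$ all periods are admissible, so even the freedom to choose the equilibrium would not improve the guarantee. At $\kappa=1/2$, stationary routing is limited to $1/2$, while
\[
PoA=\frac12+\max_{T\ge1}\frac{\gamma+\gamma^2+\dots+\gamma^{T-1}}{2T}\ge\frac12+\frac\gamma4 .
\]
Thus any persistence of information gives a strict improvement.

\section{Asymptotic and Numerical Results}\label{sec:num}
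Stationary routing suffers a worst-case loss that does not vanish when information is long-lived. With pulses the loss vanishes at a square-root rate.

\begin{proposition}
Fix $\omega\in[0,1)$ and $\kappa\in(0,1)$. As $\gamma\to1$,
\[
1-R_\omega(\gamma,\kappa)=(1+o(1))\sqrt{2\kappa(1-\omega)(1-\gamma)} .
\]
\end{proposition}
\begin{IEEEproof}
The loss at period $T$ is $(1-\omega)(1-A_T)+\kappa/T$. Put $T_0=\sqrt{2\kappa/((1-\omega)(1-\gamma))}$, so that the claimed loss is $2\kappa/T_0$. The period $\lceil T_0\rceil$ is admissible for $\gamma$ near $1$. Since $1-A_T\le(1-\gamma)(T-1)/2$, its loss is at most $2\kappa/T_0$.

Conversely, $1-A_T=(1-o(1))(1-\gamma)(T-1)/2$ uniformly for $T\le3T_0$. For these periods, the inequality of arithmetic and geometric means bounds the loss below by $(2-o(1))\kappa/T_0$. For larger periods the loss is at least $(3-o(1))\kappa/T_0$, because $1-A_T$ increases with $T$.
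\end{IEEEproof}

Table~\ref{tab} evaluates \eqref{eq:R} at $\kappa=1/2$. At this cost ratio, the unequal content of a general network costs only a few percent once $\gamma$ is close to $1$.

\begin{table}[!h]
\centering
\caption{Worst-case efficiency at $\kappa=1/2$ (an optimal period in parentheses)}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
 & $\gamma=0.5$ & $\gamma=0.9$ & $\gamma=0.99$\\\hline
Stationary routing, upper bound & $0.500$ & $0.500$ & $0.500$\\\hline
Two equal paths, warm or cold start & $0.625$ (2) & $0.810$ (5) & $0.933$ (15)\\\hline
All networks, warm start & $0.500$ (1) & $0.737$ (3) & $0.906$ (10)\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
For myopic users and a given bound on the cost ratio, we have determined the best guarantee of anonymous content-restriction in the dynamic content routing game. With a warm start it is $R_{1/2}$ on two equal paths and $R_0$ over all networks. Although the social optimum is stationary, a platform without money must in general make the routing oscillate to reach these values.

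For a fixed number $K\ge3$ of equal paths we have only placed the warm-start $PoA$ between $R_0$ and $R_{1/K}$, and its exact value remains open. Our upper bounds rely on anonymity, so they do not apply to platforms that make different offers to different users. Users who plan ahead or keep content from earlier slots would also require a different analysis.

\end{document}
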